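\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition*}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\Jac}{\operatorname{Jac}}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}\ }

\begin{document}
\title[The square-root law for rounded smooth maps]
{The square-root law for periods of rounded smooth expanding maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the eventually periodic orbits obtained by rounding an expanding map of the $d$-torus to a grid of mesh $1/K$. For almost every map of class $C^k$, $2\le k\le\infty$, we prove that the period and the transient of most orbits are $K^{d/2+o(1)}$, and that no orbit is longer. Here $K$ runs through a set of density one which contains all large powers of two.
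\end{abstract}

\maketitle

\section{Introduction}

In this paper we determine how the period of a computed chaotic orbit depends on the precision. Nakayama and Yoneda \cite{NY} approximate the orbit $y$ of a Lipschitz map by eventually periodic functions $y_K^*$ with values in a grid. They observe that the period is much shorter than the number of grid points, and ask for its average value in some model. We show that for typical smooth expanding maps it is the square root of that number, up to a factor $K^{o(1)}$.

The setting is the following. Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and let $|\cdot|$ be the maximum norm. We call $f:\mathbb T^d\to\mathbb T^d$ \emph{expanding} if $|Df(x)v|\ge\lambda|v|$ for some $\lambda>1$ and all $x,v$. For $d=1$ this means $|f'|>1$. Put $V_K=(K^{-1}\mathbb Z/\mathbb Z)^d$, and let $f_K(x)$ be the point of $V_K$ nearest to $f(x)$, with ties rounded up. The sequence
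\begin{equation}\label{orbit}
y_K^*(t+1)=f_K(y_K^*(t)),\qquad y_K^*(0)=z\in V_K,
\end{equation}
enters a cycle at a time $T_K(z)$, and this cycle has a length $L_K(z)$. In \cite{NY} the successor of a grid point may be any successor observed along the rounded true orbit. So \eqref{orbit} is one of their approximations whenever the true orbit is dense and there are no ties.

Special maps such as $x\mapsto2x$ have periods governed by arithmetic, so we choose $f$ at random. Fix a smooth $\psi:\mathbb R^d\to[0,1]$, supported in $|x|<1$ and equal to $1$ on $|x|\le2/3$. For an expanding map $\Phi$ of class $C^2$, let
\begin{equation}\label{model}
f(x)=\Phi(x)+a\Big(\sum_e\xi_e\,e(x)+\sum_{p\ge2}a_p\sum_{c\in V_{2^p}}\xi_{p,c}\,\psi(2^p(x-c))\Big).
\end{equation}
Here $e$ runs over $1$, $\cos2\pi x_i$, $\sin2\pi x_i$ ($1\le i\le d$), the weights satisfy $0<a_p\le8^{-p}$, and the $\xi$'s are independent and uniform on $[-1,1]^d$. We take $a\in(0,1]$ so small that all maps \eqref{model} with coefficients in $[-2,2]^d$ expand by a common factor $\lambda>1$. Let $\Lambda$ bound their first two derivatives. The map is drawn once, and is the same for all times and all $K$. Our first theorem is quantitative.

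\begin{theorem}\label{main}
Let $r\ge3$ and $\varepsilon>0$. There is $K_0$, depending only on $d,\psi,\lambda,\Lambda,r,\varepsilon$ and a lower bound for $a$, with the following property. If $K\ge K_0$ and $a_p\ge2^{-rp}$ for $p\le\log_2K$, then with probability at least $1-(\log K)^{-2}$:
\begin{itemize}
\item[(i)] $T_K(z)+L_K(z)\le K^{d/2+\varepsilon}$ for every $z\in V_K$;
\item[(ii)] $T_K(z)\ge K^{d/2-\varepsilon}$ and $L_K(z)\ge K^{d/2-\varepsilon}$ for all but a proportion $(\log K)^{-2}$ of the points $z\in V_K$;
\item[(iii)] for every $t\ge1$,
\[
\frac{K^{d-\varepsilon}}{\min(t,K^{d/2})}\le|f_K^t(V_K)|\le\frac{K^{d+\varepsilon}}{\min(t,K^{d/2})}.
\]
\end{itemize}
\end{theorem}

For the second theorem we recall the meaning of ``almost every map'' from \cite{HSY}.

\begin{definition}
A Borel subset of a complete metric vector space is \emph{shy} if some compactly supported probability measure vanishes on all of its translates. A property holds for \emph{almost every} element if it fails only within a shy set. This applies to each homotopy class of $C^k$ maps of $\mathbb T^d$, using lifts and the space $C^k(\mathbb T^d,\mathbb R^d)$.
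\end{definition}

\begin{theorem}\label{prevalent}
Let $2\le k\le\infty$. For almost every expanding map $f$ of class $C^k$ there is a set of integers $K$ of density one, containing all large powers of two, along which {\rm(i)--(iii)} hold with $\varepsilon=\varepsilon_K\to0$. In particular, along this set,
\[
\frac1{K^d}\sum_{z\in V_K}L_K(z)=K^{d/2+o(1)},
\]
and $f_K$ has $K^{d/2+o(1)}$ periodic points.
\end{theorem}

\begin{remark}
These are the exponents of a uniformly random self-map of $V_K$ (see \cite{FO}). The random mapping picture for round-off has long been supported by heuristics and experiments; see Grebogi, Ott and Yorke \cite{GOY} and, for expanding maps, Lanford \cite{L}. Guih\'eneuf \cite{G}, building on Flockermann \cite{F}, proved that the proportion of periodic grid points tends to zero for generic and for prevalent expanding circle maps. That proof, like the results of \cite{GM}, lets $K\to\infty$ at a fixed time and gives no rate. The percolation at the start of Step 8 below comes from \cite{F,G}.
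\end{remark}

\begin{remark}
The difficulty is smoothness. For large $r$, only a small power of $K$ of the coefficients in \eqref{model} matter, so an orbit of length $K^{d/2}$ uses each of them many times. However, changing $f$ by $\delta/K$ changes the rounding at only a proportion about $\delta$ of the grid. An orbit of length somewhat above $1/\delta$ meets so few of these points that they typically belong to different bumps. We use smaller and smaller $\delta$ to reach longer and longer times. The idea of controlling a long orbit by successively sparser sources of randomness is due to Chen, Jin, Williams and Wu \cite{CJWW} (see also \cite{LZ}), for hash functions designed for this purpose. There a source resets the position, whereas here it moves the position by one grid step.
\end{remark}

\section{Proof of theorems}

\noindent
{\it Proof of Theorem \ref{main}.}\
Steps 1--4 treat short orbits and prepare an induction on the time scale. Steps 5--7 show that orbits spread out, so that they do not close up early. Step 8 shows that orbits coalesce, so that they cannot be long. Step 9 combines the two.

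\step{Step 1. Notation and replicas.}
Write $n=K^d$, $V=V_K$ and $F=f_K$, and let $K$ be large. The letters $C$ and $\nu$ denote large and small positive constants independent of $K$. An event is \emph{negligible} if its probability is $O(n^{-A})$ for every $A$. A \emph{path} of $F$ of length $u$ is a sequence $(x,Fx,\dots,F^ux)$.

Let $\alpha_*=1/(r+3d)$. For $0<\alpha\le\alpha_*$, the \emph{layer} $\alpha$ is the part of \eqref{model} with $p=\lfloor\alpha\log_2K\rfloor$. Its width $h=2^{-p}$ and amplitude $\sigma=aa_p$ satisfy $ah^r\le\sigma\le h^3$. We write $\psi_c$ and $\xi_c$ for its bumps and coefficients.

The $M=h_*^{-d}$ centres of the layer $\alpha_*$ are called \emph{colours}. For a colour $c$, let $\omega_c$ be the first coordinate of $K\sigma_*\xi_c$. It is uniform on $[-Q,Q]$, where $Q=K\sigma_*\ge aM^3$.

Fix a small $\eta>0$ such that $b=\lceil n^\eta\rceil$ satisfies $b^{120}\le\min(K^\varepsilon,M^{1/3})$. One more smallness condition on $\eta$ appears in Step 8. Put
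\[
\tau=\lceil e^{\sqrt{\log n}}\rceil,\qquad\kappa=\lceil\log\log n\rceil,\qquad\theta=e^{-(\log n)^{3/4}},
\]
\[
t_1=\tau^4,\quad\delta_1=\tau^{-1},\qquad t_j=b^{j-1},\quad\delta_j=\tau^{10j}/t_j\quad(j\ge2).
\]
Let $J$ be the largest index with $t_J\le n^{1/2}b^{-40}$. It is bounded. For $j\le J$ put
\[
M_j=\min(M^{1/3},n/t_j^2)\ge b^{80},\qquad H_j=t_jM_j/b.
\]
The word \emph{few} will mean at most $\kappa^{O(1)}(\log n)^{2/3}$. If $k$ is few, then $2^{-2Jk}\ge\theta=n^{-o(1)}$.

We now add auxiliary variables, independent of $f$ and of each other. Each colour receives fair bits $\epsilon_{j,c}\in\{0,1\}$, $1\le j\le J$, and a rank $\varrho_c\in\{0,1,J\}$ with $\PP(\varrho_c\ge1)=\tau^{-1}$ and $\PP(\varrho_c=J)=\tau^{-5}$. Define $\omega_c^0$ by
\begin{equation}\label{bits}
\omega_c=\omega_c^0+\sum_{j\le\varrho_c}\delta_j\epsilon_{j,c}.
\end{equation}
For $1\le j\le J+1$, let $\cF_j$ be generated by all coordinates of the coefficients other than the $\omega_c$, by the ranks, by the $\omega_c^0$, and by the bits $\epsilon_{i,c}$ with $i<j$. On the event $\Omega_0=\{|\omega_c^0|\le Q-3\text{ for all }c\}$, the bits are independent and fair given $\cF_1$.

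A \emph{$j$-replica} of $F$ is the rounded map obtained by keeping the data of $\cF_j$ and drawing the bits of levels $\ge j$ afresh in \eqref{bits}. On $\Omega_0$, the map $F$ and its $j$-replicas are i.i.d.\ given $\cF_j$, so their roles can be exchanged. The $(J+1)$-replica is $F$ itself.

Let $f^0$ be the smooth map with all bits zero. Every path of a replica is a \emph{pseudo-orbit}, that is, a sequence in $V$ with $|x_{u+1}-f^0(x_u)|\le1/K$. For replicas $F,F'$ and grid points with $0<|x-x'|\le\nu$,
\begin{equation}\label{inj}
K|Fx-F'x'|\ge\lambda K|x-x'|-1-o(1),\quad\text{hence}\quad|Fx-F'x'|\ge|x-x'|.
\end{equation}

As the bits vary, a grid point has at most two possible images. Let $A_j$ be the $\cF_j$-measurable set of points whose image depends on the bits of levels $\ge j$. Let $\bar A_j$ be the $\cF_1$-measurable set of $x\in V$ such that, for some values of all the bits, the first coordinate of $Kf(x)$ is within $\delta_j$ of $\mathbb Z+\frac12$. Then $A_{j+1}\subset A_j\subset\bar A_j$. Put $\bar A_{j,c}=\bar A_j\cap\{\psi_c\ne0\}$.

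The \emph{$j$-colours} of a path are the colours of rank $\ge j$ whose bump is nonzero at one of its points in $A_j$. Given $\cF_j$, whether a sequence is a path of $F$ depends only on the bits of its $j$-colours.

\step{Step 2. Short orbits.}
Put
\[
s=\Big\lfloor\frac{\log K}{4\log\Lambda}\Big\rfloor,\qquad s'=\Big\lceil\frac{\log K}{\log\lambda}\Big\rceil+1,\qquad s''=\lceil\log^2n\rceil.
\]
Fix a layer $\alpha<\alpha_*$, with $\alpha$ so small that $\lambda^{-s}\le h^{r+1}$. In this step we condition on everything except its coefficients. Let $g$ be $f^0$ without this layer. Choose $s_0$ with $\sum_{i>s_0}\lambda^{-i}\le1/2$, and let $W$ be the set of periodic points of $g$ of period at most $s_0$. Then $|W|\le C$.

Take a fixed number of orbits of replicas, with prescribed starting points and lengths at most $\tau^5$. List their points $x_1,x_2,\dots$, one orbit after another. We call $x_i$
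\begin{itemize}
\item \emph{fresh} if its distance from $W\cup\{x_1,\dots,x_{i-1}\}$ exceeds $h^{3/4}$;
\item \emph{isolated} if this distance exceeds $h^{1/2}$;
\item \emph{crowded} if it is within $h^{2/3}$ of $W$ or of a listed point different from $x_i$.
\end{itemize}
A fresh time $i$ \emph{fails} if some $x_{i+u}$ in the same orbit, with $s\le u\le2s$, is not isolated.

The \emph{past} at time $i$ consists of $x_1,\dots,x_i$ and the $\xi_c$ with $c$ within $2h$ of $x_1,\dots,x_{i-1}$. Suppose $x_i$ is fresh and $c$ is the nearest centre. Then $\psi_c=1$ near $x_i$, and $\xi_c$ is uniform given the past. Moreover the orbit does not return to the support of $\psi_c$ within $s_0$ steps, since otherwise $x_i$ would be within $Ch$ of $W$.

\begin{lemma}\label{short}
\begin{itemize}
\item[(a)] Let $\Sigma$ be finite. At most $(|\Sigma|\log n)^C$ grid points start a pseudo-orbit which stays within $h^{1/2}$ of $\Sigma$ for $s'$ steps or until it reaches $\Sigma$.
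\item[(b)] Let $y\in V$. Given the past at the start of an orbit, the probability that it has a fresh point followed either by $s'$ non-fresh points or by a later visit to $y$ is at most $n^{r\alpha-1+o(1)}$.
\item[(c)] Given the past, a fresh time fails with probability at most $n^{-\nu}$.
\item[(d)] Outside a negligible event, at most $(\log n)^C$ distinct points are crowded.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $u_0$ be maximal with $\Lambda^{u_0}\le h^{-1/4}$. Stop the pseudo-orbit after at most $s'$ steps. Its code consists of its length, its last point if that lies in $\Sigma$, and a nearest point of $\Sigma$ at each time divisible by $u_0$. As $s'/u_0\le C$, there are at most $(|\Sigma|\log n)^C$ codes. Two pseudo-orbits with the same code stay within $Ch^{1/4}$ of each other. Their distances satisfy $e_{u+1}\ge\lambda e_u-2/K$, and $\lambda^{1-u}e_u\le1/K$ at the last time. Hence $e_0\le C/K$.

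(b) The event provides a fresh $x_i$ after which the orbit stays within $h^{2/3}$ of $\Sigma=W\cup\{x_1,\dots,x_i,y\}$ for $s'$ steps or until it reaches $y$. Fix all coefficients except $\xi_c$, where $c$ is the centre nearest to $x_i$. If two values of $\sigma\xi_c$ at distance $\Delta$ give the same code, then
\[
e_1\ge\Delta-2/K,\qquad e_{u+1}\ge\lambda e_u-\Delta\mathbf 1_{u>s_0}-2/K.
\]
So $\lambda^{1-u}e_u\ge\Delta/2-C/K$, and $\Delta\le C/K$. Each code therefore has probability at most $(C/\sigma K)^d\le Cn^{r\alpha-1}$. There are $n^{o(1)}$ codes and times $i$.

(c) Again only $w=\sigma\xi_c$ varies, now over $[-2\sigma,2\sigma]^d$. Let $\phi_u(w)\in\mathbb R^d$ be the lifted orbit of $x_i$ under the smooth map of the replica. For $u\le2s$ it is within $CK^{-1/2}$ of $x_{i+u}$. Let $D_{v,u}$ be the derivative of the dynamics along this orbit from time $v$ to time $u$. Then
\[
D\phi_u=\sum_{k<u}\psi_c(\phi_k)D_{k+1,u}=D_{1,u}(I+E_u),\qquad\|E_u\|\le1/2,
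\]
\[
D\phi_v=D_{v,u}^{-1}D\phi_u-\sum_{v\le k<u}\psi_c(\phi_k)D_{v,k+1}^{-1}.
\]
Thus $\|D\phi_v(D\phi_u)^{-1}\|\le\lambda^{v-u}+C\lambda^{-u}$. For $0\le v<u$ and $s\le u\le2s$, the map $\Psi=\phi_u-\phi_v$ therefore satisfies
\[
\|D\Psi^{-1}\|\le C\lambda^{-u},\quad\|D\phi_kD\Psi^{-1}\|\le C\lambda^{k-u}\ \ (k\le u),\quad|\det D\Psi|\asymp|\det D_{1,u}|.
\]
So a local inverse of $\Psi$ through a point of $[-\sigma,\sigma]^d$ extends over a ball of radius $1/2$, stays in $[-2\sigma,2\sigma]^d$, and has bounded Jacobian distortion. For a fixed $y$, the images of the balls of radius $1/4$ about $y+\mathbb Z^d$ under distinct branches are disjoint. Hence $\Psi(w)$ is within $\rho$ of $y+\mathbb Z^d$ with probability at most $C\rho^d$. Take $\rho=2h^{1/2}$ and sum over the $n^{o(1)}$ possibilities. The case $v=0$ covers $W$ and the earlier points.

(d) By (c), outside a negligible event the failing times lie in $O(\kappa)$ intervals of length $2s$. Remove these intervals and cut the list at the ends of the orbits. In each remaining interval, all points from $s$ steps after the first fresh one onwards are isolated. Call these $O(\kappa)$ stretches \emph{runs}, and let $\mathcal R$ be the set of their points. It is $h^{1/2}$-separated.

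Let $\Sigma_0$ consist of $W$, the fresh points outside the runs, and the last points of the runs. Then $|\Sigma_0|=O(\kappa s)$. Since the list has $n^{o(1)}$ terms, every listed point is within $h^{2/3}$ of $\mathcal R\cup\Sigma_0$.

It is negligible that an orbit of one of the replicas follows a run within $h^{2/3}$ for $s''$ steps, starting at a positive distance from it. Indeed, by \eqref{inj} the distance would be nondecreasing, and at most $C/K$ during the first $s''/2$ steps. At each of these steps a fresh coefficient translates both images by the same uniform vector. So the rounded distance increases with conditional probability at least $\nu$. For a given initial time and offset, the probability of at most $C$ increases is at most $e^{-\nu s''}$.

Let $\Sigma$ consist of $\Sigma_0$, the last $s''$ points of each orbit, and the points of $\mathcal R$ whose run comes within $h^{1/2}/3$ of $\Sigma_0$ in at most $s''$ steps. Then $|\Sigma|\le\log^4n$. If a listed point is farther than $h^{2/3}$ from $\Sigma$, the separation of $\mathcal R$ forces it to follow a run for $s''$ steps. It therefore belongs to $\mathcal R$.

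So all listed points outside $\mathcal R$ are within $h^{2/3}$ of $\Sigma$. In particular, an orbit can enter $\mathcal R$ from outside at no more than $|\Sigma|$ points. Apply (a) to $\Sigma$ together with these entry points. It shows that at most $(\log n)^C$ listed points lie outside $\mathcal R$. Each of them makes at most one point of $\mathcal R$ crowded.
\end{proof}

The same distortion argument, with the initial point as variable, gives the standard bounds
\begin{equation}\label{standard}
\operatorname{Leb}\{x:|f^ux-f^vx|\le\rho\}\le C\rho^d\ \ (v<u),\qquad\sum_{f^ux=y}\frac1{\Jac f^u(x)}\le C
\end{equation}
for all our smooth maps, where $\Jac=|\det D|$.

\step{Step 3. A good event.}
Fix a layer $\alpha_0$ as in Step 2 with $r\alpha_0\le\eta$. Call $x$ \emph{recurrent} if its $F$-orbit of length $\lceil\tau^{1/2}\rceil$, listed alone, has a point which is not isolated for this layer. Put
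\[
X=\{x\in V:\PP(x\text{ is recurrent}\mid\cF_1)\ge\theta\}.
\]
Let $\Omega\in\cF_1$ be the part of $\Omega_0$ on which, for all $j$ and $c$,
\begin{equation}\label{good}
|\bar A_j|\le\tau n\delta_j,\qquad|\bar A_{j,c}|\le n\delta_jM^{-1/3},\qquad|\bar A_j\cap X|\le n^{1-\nu}\delta_j.
\end{equation}
We claim that $\PP(\Omega)\ge1-C/\tau$.

First, $\PP(\Omega_0^c)\le CM/Q$. The constant term of \eqref{model} gives $\PP(x\in\bar A_j)\le C\delta_j$, and so the first bound. For distinct grid points, some $e$ has $|e(x)-e(x')|\ge1/K$. Using $\xi_e$ as well, we get $\PP(x,x'\in\bar A_j)\le C\delta_j^2$. As $n\delta_j\ge M$, this gives $\EE|\bar A_{j,c}|^2\le C(n\delta_j/M)^2$. So the second bound fails for some $c$ with probability at most $CM^{-1/3}$.

For the third bound it suffices, by Markov's inequality, to show
\[
\sum_x\PP(x\in\bar A_j,\ x\text{ is recurrent})\le n^{1-\nu}\delta_j.
\]
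Suppose the first non-isolated point comes after time $s+1$. Then a fresh time $\ge1$ fails, and the event $x\in\bar A_j$ belongs to its past. So Lemma \ref{short}(c) applies.

Otherwise, let $\tilde f$ be $f$ with the first coordinate of its random constant term rounded down to $K^{-1}\mathbb Z$. Then $|\tilde f^ux-\tilde f^vx|\le Ch^{1/2}$ for some $v<u\le2s$. By \eqref{standard}, this holds for at most $n^{1-\nu}$ grid points. Within each rounding interval of the constant term, $x\in\bar A_j$ holds for a fraction at most $C\delta_j$ of the values. This proves the claim.

From now on, \emph{w.o.p.}\ (with overwhelming probability) means on $\Omega$ and outside a negligible event. By a union bound, such statements about a bounded number of paths hold for all starting points and lengths at once. We write $Y\prec Y'$ if for each $\zeta>0$ we have $Y\le n^\zeta Y'$ w.o.p. Equivalently, $Y\le n^{o(1)}Y'$ w.o.p.

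The ranks are independent of $F$, so binomial tail bounds give the following w.o.p.
\begin{equation}\label{ranks}
\begin{split}
&\text{Paths of length $\le2\tau^{1/2}$ meet few bumps of positive rank.}\\
&\text{Paths of length $\le2t_1$ meet few bumps of rank $J$.}
\end{split}
\end{equation}
In particular, w.o.p.\ every recurrent point lies in $X$.

\step{Step 4. Sensitive paths.}
Let $\gamma$ be a path of $F$. If only $\omega_c$ varies, then $\gamma$ remains a path for $\omega_c$ in an interval $I_c\subset\mathbb R$. Let $\mu(\gamma,\delta)$ be the number of colours for which $\omega_c$ is within $\delta$ of an endpoint of $I_c$. A colour counted for a subpath is also counted for $\gamma$. Call $\gamma$ \emph{$j$-sensitive} if
\[
\mu(\gamma,\delta_j/2)\,\PP(\varrho_c\ge j)\ge\log^2n.
\]

\begin{lemma}\label{walls}
Fix $0<\delta'\le\delta\le1$ and a $j$-replica $F'$. W.o.p., for all paths $\gamma$ of $F$ of length at most $n$:
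\begin{itemize}
\item[(a)] if $\mu(\gamma,\delta)\delta'/\delta\ge\log^2n$, then $\mu(\gamma,\delta')\ge\nu\mu(\gamma,\delta)\delta'/\delta$;
\item[(b)] if $\gamma$ is $j$-sensitive, then it is not a path of $F'$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Split the colours into $2^d$ classes, each with disjoint supports. Condition on $\gamma$ and on all coefficients except the $\omega_c$ of one class. These are then independent and uniform on $I_c\cap[-Q,Q]$. On $\Omega$ only the endpoints in $[-Q+1,Q-1]$ can contribute. Given that $\omega_c$ is within $\delta$ of such an endpoint, it is within $\delta'$ with probability at least $\delta'/\delta$. Chernoff's bound concludes.

(b) Condition on $f$. Among the colours counted by $\mu(\gamma,\delta_j/2)$, choose a fixed proportion at mutual distance at least $4h_*$. For each of them consider the event that the resampling moves $\omega_c$ by exactly $\delta_j$ towards the nearest endpoint and leaves the neighbouring coefficients unchanged. These events are independent, and each has probability at least $\nu\PP(\varrho_c\ge j)$. Any one of them changes a step of $\gamma$.
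\end{proof}

\step{Step 5. Admissible paths and the main estimate.}
An orbit cannot spread out if it falls into a short cycle, or if a change of rounding is soon undone. We discard the places where this happens. Their number will be bounded in Step 9.

We define $\cF_j$-measurable sets $Z_j$, $V_j$ and $U_j=V_j\cap A_j$ recursively, starting from $Z_0=Z_1=\emptyset$ and $U_0=V_1=V$. A path is \emph{$j$-admissible} if its points are distinct and none, except possibly the last, lies in $Z_j$. Let $\cC_u^j$ be the set of last points of the $j$-admissible $F$-paths of length $u$.

A \emph{$j$-confluence} from $(z,z')$ consists of a $j$-admissible $F$-path from $z$ and a $j$-admissible $F'$-path from $z'$ which have the same last point and no other common point. Its \emph{size} is the larger of the two lengths. Put $\ell_0=0$ and $\ell_j=b^{j-1/2}$. We call $x$ a \emph{$j$-knot} for $(F,F')$ if either
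\begin{itemize}
\item $x$ lies on a cycle of $F$ which avoids $Z_j$ and has length in $(\ell_{j-1},\ell_j]$, or
\item $x\notin X$, and there is a $j$-confluence from $(Fx,F'x)$ of size in $(\ell_{j-1},\ell_j]$.
\end{itemize}
With $F'$ a $(j+1)$-replica, put
\begin{align*}
V_{j+1}&=\{y:\PP(y\in\cC^j_{t_j}\mid\cF_{j+1})\ge\theta\},\\
Z_{j+1}&=Z_j\cup\{x\in U_{j-1}:\PP(x\text{ is a $j$-knot}\mid\cF_{j+1})\ge\theta\}.
\end{align*}

A \emph{$j$-strand} is a $j$-admissible path with no point in $A_j$, except possibly the last. Strands are determined by $\cF_j$, and single points are strands. For $B\subset V$, let $R_j(z,B)$ be the probability, given $\cF_j$, that a $j$-admissible $F$-path from $z$ of length in $[t_j,2t_j]$ ends in $B$. Put $R_j(B)=\max_zR_j(z,B)$. This is subadditive in $B$.

\begin{proposition*}
For $1\le j\le J$ the following hold w.o.p.
\begin{itemize}
\item[$(O_j)$] A $(j-1)$-admissible path of length $u$ has $\prec1+u/t_j$ points in $\bar A_j$. If $j\ge2$ and $u\le\ell_{j-1}$, these points lie in $\kappa^{O(1)}$ subpaths of length at most $t_1$.
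\item[$(S_j)$] Every $j$-admissible path of length at least $t_j/\tau$ is $j$-sensitive.
\item[$(C_j)$] Two disjoint $j$-admissible paths of length at most $2t_j$, one of $F$ and one of an $i$-replica with $i\ge j$, share few $j$-colours.
\item[$(R_j)$] $R_j(B)\prec t_j(|B|+t_j)/n$ for any given $\cF_1$-measurable set $B$, and $R_j(\gamma)\prec t_j^2/n$ for all $j$-strands $\gamma$.
\end{itemize}
\end{proposition*}

\step{Step 6. Consequences at one level.}
Assume the proposition at level $j$, and omit the prefix ``$j$-''. By $(S_j)$ and Lemma \ref{walls}(b), strands are shorter than $t_j$. By $(O_j)$, an admissible path $\gamma$ of length at most $u$, where $u\ge t_j$, is a union of $\prec u/t_j$ strands. So $(R_j)$ and \eqref{good} give
\begin{equation}\label{rates}
R_j(\gamma)\prec ut_j/n,\qquad R_j(\bar A_{j,c})\prec1/M_j.
\end{equation}

Condition on $\cF_j$, and consider $F$ together with some $i$-replicas, $i\ge j$. We follow their orbits step by step. On leaving a point of $A_j$ we \emph{reveal} its colours, that is, all their bits in all the replicas.

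A \emph{trial} consists of a replica, a starting point and a target $B$, chosen on the basis of what has been revealed. It \emph{succeeds} if an admissible path from this point, of length in $[t_j,2t_j]$, ends in $B$ and has at most $k$ previously revealed colours. Here $k$ is few and fixed in advance. Prescribing the bits of $k$ colours multiplies the probability of a path by at most $2^{Jk}$. Summing over the paths stopped at their first visit to $B$ in the time range, we get
\begin{equation}\label{trial}
\PP(\text{success}\mid\cF_j,\text{ revealed bits})\le\theta^{-1}R_j(B).
\end{equation}
When a target is a previously followed path, we count a success only if the target obeys \eqref{rates}. W.o.p.\ this discards nothing for admissible paths.

The \emph{blocks} of a path are its consecutive subpaths of length $t_j$. Along an orbit we start a trial at the beginning of each block, so every visit at a time $\ge t_j$ belongs to a trial. Trials of the same parity do not overlap. Hence, among $N$ trials with $NR_j(B)\le n^{-\nu}$, w.o.p.\ at most $2\kappa$ succeed.

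\begin{lemma}\label{level}
Consider admissible paths of $F$ and of an $i$-replica, $i\ge j$.
\begin{itemize}
\item[(a)] W.o.p.\ two disjoint paths share few colours if their lengths are at most $H_j$ and $2t_j$ respectively, or if both are at most $b^{10}t_j$.
\item[(b)] Let $B$ be $\cF_j$-measurable and $t_j\le u\le H_j$. Given $\cF_j$, the probability that a path from $z$ of length in $[t_j,u]$ ends in $B$ is $\prec(u/t_j)R_j(B)+n^{-2}$. W.o.p., if $(u/t_j)R_j(B)\le n^{-\nu}$, every path of length at most $u$ meets $B$ in $O(\kappa)$ blocks.
\item[(c)] For two paths of length at most $b^{10}t_j$, w.o.p.\ it happens only $O(\kappa)$ times that the first enters the second after $2t_j$ consecutive points outside it.
\item[(d)] Let $t_j\le u\le b^{10}t_j$. Given $\cF_j$, the probability of a confluence from $(z,z')$ of size in $[t_j,u]$ is $\prec u^2/n$.
\end{itemize}
\end{lemma}

\begin{proof}
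(a) Let $k_0$ be the bound in $(C_j)$, and put $k_1=(2\kappa+2)k_0$. We prove the bound $k_1$ for an $F$-path $\gamma$ of length at most $mt_j$ and a path $\gamma'$ of length at most $2t_j$. We use induction on $m$, for all $i$ at once.

Follow $\gamma'$ first, and let $B$ be the union of the sets $\bar A_{j,c}$ over its colours. Then $R_j(B)\prec1/M_j$. Now make trials along $\gamma$ with $k=k_0+k_1$. The path of a trial shares at most $k_0$ colours with $\gamma'$. It shares at most $k_1$ colours with the earlier part of $\gamma$, by the induction hypothesis for $i=J+1$. So each visit to $B$ after the first block is a success.

There are at most $2M_j/b$ trials, so w.o.p.\ the visits to $B$ lie in $2\kappa+2$ blocks. Only these blocks share colours with $\gamma'$, and each shares at most $k_0$. This closes the induction. Each step adds one exceptional event, negligible uniformly in $m$.

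For two paths of length at most $b^{10}t_j$, repeat the argument with the first assertion in place of $(C_j)$. This is possible since $b^{20}/M_j\le n^{-\nu}$.

(b) By (a), every visit at a time $\ge t_j$ is a success.

(c) Follow the second path first and use it as the target. By (a), each such entry is a success. Now use \eqref{rates} and $b^{20}t_j^2/n\le n^{-\nu}$.

(d) We may assume that the $F$-path is the longer one. The other path consists of $\prec u/t_j$ strands, and we prescribe their number. Follow $F'$ from $z'$ to the start of the last strand, and take the maximal strand from there as the target. By (a), a confluence produces a success among the $O(u/t_j)$ trials along the orbit of $z$. Each has probability $\prec t_j^2/n$.
\end{proof}

\step{Step 7. Proof of the proposition.}
\emph{The case $j=1$.} Since $t_1=n^{o(1)}$, $(O_1)$ is trivial.

By Lemma \ref{short}(d), an admissible path $\gamma$ of length $\tau^3$ has at least $\tau^3/2$ uncrowded points. Their nearest colours are distinct, so $\mu(\gamma,1)\ge\tau^3/2$. Lemma \ref{walls}(a) gives $\mu(\gamma,\delta_1/2)\ge\nu\tau^2$, and $(S_1)$ follows.

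For $(C_1)$, condition on $f$, so that the $F$-path $\gamma$ is known. Follow the other path, revealing ranks and bits as their bumps are entered. A newly entered bump has positive rank with conditional probability $1/\tau$. If the paths are disjoint, bumps meeting $\gamma$ are entered only at crowded points. There are at most $(\log n)^C$ such bumps, so w.o.p.\ few of them have positive rank.

For $(R_1)$, fix $z$, $y$, an integer $q$ and a small layer $\alpha$. Then $R_1(z,\{y\})^q$ is the conditional probability that $q$ independent $1$-replicas have admissible paths $\gamma_1,\dots,\gamma_q$ from $z$ to $y$ with lengths in $[t_1,2t_1]$. Prescribe the lengths, and list the paths as in Step 2.

W.o.p.\ each $\gamma_i$ then has a fresh point before its end. Suppose not. Delete from $\gamma_i$ the crowded points, the points with a crowded successor in some listed path, and the last points of the listed paths. At most $(\log n)^C$ points are deleted, so a subpath of length $t_1/\tau$ remains. Its first point is neither fresh nor crowded, so it lies on an earlier path. That path follows the whole subpath, because two different successors of one point are crowded. This contradicts $(S_1)$ and Lemma \ref{walls}(b).

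Applying Lemma \ref{short}(b) $q$ times, we get
\[
\EE[\mathbf 1_\Omega R_1(z,\{y\})^q]\le n^{q(r\alpha-1+o(1))}.
\]
Since $q$ and $\alpha$ are arbitrary, $R_1(\{y\})\prec1/n$. This implies $(R_1)$.

\medskip
\emph{From $j$ to $j+1$.} For $i\le j$ we have $R_i(\bar A_{j+1})\prec t_i/t_{j+1}$. Fix a small $\zeta>0$. By Lemma \ref{level}(b), a $j$-admissible path of length $n^{-\zeta}t_{j+1}$ meets $\bar A_{j+1}$ in $O(\kappa)$ blocks of length $t_j$. Each of these meets it in $O(\kappa)$ blocks of length $t_{j-1}$, and so on down to $t_1$. This proves $(O_{j+1})$.

By \eqref{ranks}, a $j$-admissible path of length at most $\ell_j$ thus has few $(j+1)$-colours. A configuration of one or two such paths, once it occurs, has probability at least $\theta$ given $\cF_{j+1}$. So w.o.p.
\begin{equation}\label{knots}
\cC^j_{t_j}\subset V_{j+1},\qquad\{x\in U_{j-1}:x\text{ is a $j$-knot for }(F,F')\}\subset Z_{j+1},
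\end{equation}
where $F'$ is any $i$-replica with $i\ge j+1$.

Next let $\gamma$ be $j$-admissible of length $\lceil t_{j+1}/\tau\rceil$. By $(S_j)$, each full block contributes some colour $c$ to $\mu(\gamma,\delta_j)$, and then it meets $\bar A_{j,c}$. By \eqref{rates} and Lemma \ref{level}(b), a given $c$ comes from $O(\kappa)$ blocks. Hence $\mu(\gamma,\delta_j)\ge t_{j+1}/(\tau^2t_j)$. Lemma \ref{walls}(a) gives $\mu(\gamma,\delta_{j+1}/2)\ge\nu\tau^8$, which proves $(S_{j+1})$. Also $(C_{j+1})$ follows from Lemma \ref{level}(a).

To prove $(R_{j+1})$, we show that replicas separate and stay apart.

\begin{lemma}\label{split}
Let $\gamma$ and $\gamma'$ be $(j+1)$-admissible paths of length at most $2t_{j+1}$, of $F$ and of a $(j+1)$-replica $F'$. W.o.p., $\gamma\cap\gamma'$ is covered by $\kappa^{O(1)}$ subpaths of $\gamma'$ of length at most $t_{j+1}/\tau$.
\end{lemma}

\begin{proof}
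Call a maximal common subpath a \emph{segment}. By $(S_{j+1})$, segments are shorter than $t_{j+1}/\tau$. Each ends in $A_{j+1}$ or at the end of one of the paths, so there are $\prec1$ of them. Let $S_1,\dots,S_m$ be the segments of length at least $3t_j$, in the order of $\gamma'$.

Remove from $\gamma'$ the $S_i$ and the maximal stretches of at least $2t_j$ points outside $\gamma$. There are $O(\kappa)$ such stretches by Lemma \ref{level}(c). Each remaining piece meets $A_{j+1}$ every $Ct_j$ steps, so by $(O_{j+1})$ its length is at most $\kappa^{O(1)}t_j$. It therefore suffices to show $m=O(\kappa^2)$.

The $i$-th \emph{passage} is the part of $\gamma'$ from the last point $x_i$ of $S_i$ to the first point of $S_{i+1}$. By \eqref{good}, $(R_j)$ and Lemma \ref{level}(b) applied to $\bar A_{j+1}\cap X$, only $O(\kappa)$ passages have $x_i\in X$.

Call the $i$-th passage \emph{backward} if it contains a point of $\gamma$ preceding $S_i$. In this case choose $w_i\in S_i$, not its first point, whose time on $\gamma$ is a multiple of $t_j$ and which is at least $t_j$ steps before $x_i$. Let $\beta_i$ be the part of $\gamma'$ from $w_i$ to its next point that precedes $w_i$ on $\gamma$. The $\beta_i$ are disjoint.

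Prescribe $\kappa$ of the at most $3b$ possible times of the $w_i$. Follow $\gamma$, pausing at each prescribed time to follow $F'$ until it hits the earlier part of $\gamma$, for at most $2t_{j+1}$ steps. Apart from its last point, $\beta_i$ is disjoint from all the points left so far. So by Lemma \ref{level}(a), each pause yields a success among at most $2b$ trials. By \eqref{rates}, the total probability is at most $(n^{o(1)}b^3t_j^2/n)^\kappa$. Thus w.o.p.\ fewer than $\kappa$ passages are backward.

Now take consecutive passages $i_1\le i<i_2$ which are not backward and have $x_i\notin X$. Then $S_{i_1},\dots,S_{i_2}$ occur in this order on $\gamma$ too. Let $\gamma''$ be the part of $\gamma'$ from $S_{i_1}$ to $S_{i_2}$.

Suppose that the $i$-th passage and the gap of $\gamma$ between $S_i$ and $S_{i+1}$ both have length at most $\ell_j$. Stopping them at the first point of the passage after $x_i$ that lies on the gap, we see that $x_i$ is a $j'$-knot for some $j'\le j$. Moreover $x_i\in A_{j+1}$ and $x_i$ ends the long path $S_i$, so $x_i\in U_{j'-1}$. By \eqref{knots}, $x_i\in Z_{j+1}$, contrary to admissibility.

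So one of the two is longer than $\ell_j$. A passage of this length contains a removed stretch, which happens $O(\kappa)$ times. A gap of this length meets $\gamma''$ only in $\prec1$ segments shorter than $3t_j$. Since $\ell_j\ge n^\nu t_j$, it has $2t_j$ consecutive points outside $\gamma''$, and then enters $\gamma''$. By Lemma \ref{level}(c), this also happens $O(\kappa)$ times. Hence $i_2-i_1=O(\kappa)$, and $m=O(\kappa^2)$.
\end{proof}

Fix $z$, $q$ and an $\cF_1$-measurable $B$. Let $\gamma_0$ be the $F$-path with a prescribed start and a prescribed length at most $t_{j+1}$. On the event that $\gamma_0$ is a $(j+1)$-strand, $R_{j+1}(z,B\cup\gamma_0)^q$ is the conditional probability that $q$ independent $(j+1)$-replicas have $(j+1)$-admissible paths $\gamma_1,\dots,\gamma_q$ from $z$ to $B\cup\gamma_0$, with lengths in $[t_{j+1},2t_{j+1}]$.

Now condition only on $\cF_j$. Follow $\gamma_0,\gamma_1,\dots,\gamma_q$ in turn, stopping $\gamma_i$ at its first visit to $B\cup\gamma_0$ in this time range, or at time $2t_{j+1}$. Along $\gamma_i$ make trials of level $j$ with the target $B\cup\gamma_0\cup\dots\cup\gamma_{i-1}$.

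On the event in question, Lemma \ref{split} shows that w.o.p.\ $\gamma_i$ has $2t_j$ consecutive points outside the earlier paths before its end. By Lemma \ref{level}(a), its next visit to the target is a success. By \eqref{rates} and \eqref{trial}, the conditional probability of a success along $\gamma_i$ is at most
\[
n^{o(1)}\,\frac{t_{j+1}}{t_j}\cdot\frac{t_j(|B|+t_{j+1})}n.
\]
Therefore
\[
\EE\Big[\mathbf 1_\Omega\,\mathbf 1_{\gamma_0\text{ is a strand}}\Big(\frac{n\,R_{j+1}(z,B\cup\gamma_0)}{t_{j+1}(|B|+t_{j+1})}\Big)^q\Big]\le n^{o(1)}
\]
for every $q$. Markov's inequality gives $(R_{j+1})$, and the proposition is proved.

\step{Step 8. Coalescence.}
Below, \emph{w.h.p.}\ means with probability $1-O(1/\tau)$. By Markov's inequality, a w.h.p.\ bound for a conditional expectation passes to any larger $\sigma$-field at the cost of a factor $\tau$. We claim that w.h.p.
\begin{equation}\label{alive}
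\EE\big[|\cC^j_{b^m}|\bigm|\cF_j\big]\le n^{1+o(1)}b^{-m}\qquad(1\le j\le J,\ 0\le m\le j+4),
\end{equation}
\begin{equation}\label{Usize}
|U_j|\le b^4n/t_j^2\qquad(1\le j\le J).
\end{equation}

The bound \eqref{Usize} is trivial for $j\le3$. For $j\ge4$ it follows from \eqref{alive} at level $j-2$. Indeed,
\[
|U_j|\le\theta^{-1}\EE\big[|\cC^{j-1}_{t_{j-1}}\cap A_j|\bigm|\cF_j\big].
\]
Each point counted here is preceded on its path by at least $t_{j-1}/2$ points of $\cC^{j-2}_{t_{j-2}}$. By $(O_j)$, each of the latter is used $\prec1$ times. So $|U_j|\le n^{1+o(1)}/(t_{j-2}t_{j-1})$. We now prove \eqref{alive} by induction.

\medskip
\emph{The case $j=1$.} We show that $\EE|F^t(V)|\le Cn/t$ for $t\le b^5$. Use the layer $\alpha_*$, and condition on the map $g$ obtained from $f$ by removing it. Take $y$ uniform in $\mathbb T^d$, and search for the $F$-ancestors of the nearest grid point.

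Each ancestor lies within $C\sigma_*$ of a vertex of the tree of $g$-preimages of $y$. Its own preimages lie near the children of that vertex, and by \eqref{inj} there is at most one near each child $x$. Suppose no previously examined vertex is within $4h_*$ of $x$. Then the coefficient of the nearest centre is still uniform. Counting grid points shows that the preimage exists with probability
\[
1/\Jac g(x)+O\big(\sigma_*/h_*+1/(\sigma_*K)\big)=1/\Jac g(x)+O(h_*).
\]
So the search can be coupled with the percolation that keeps each vertex $x$ independently with probability $1/\Jac g(x)$. The coupling lasts until two examined vertices are within $4h_*$, at a cost $O(h_*)$ per vertex.

Each generation of the percolation cluster has Lebesgue intensity. Consider two vertices $x,x'$ within $4h_*$, at depths $k\ge k'$ below their last common ancestor $v$. Let $k_*$ be maximal with $\Lambda^{k_*}\le h_*^{-1/2}$. If $k\le k_*$, then $k\ne k'$ and $|g^{k-k'}v-v|\le4h_*^{1/2}$. If $k>k_*$, then for fixed $x'$ the sum of $1/\Jac g^k(x)$ over such $x$ is at most $C\lambda^{-k_*}$, because $g^{k_*}$ is injective near $x'$. By \eqref{standard}, the coupling fails within $t$ generations with probability at most $Ct^3h_*^\nu$, where $\nu$ is independent of $\eta$. We take $\eta$ so small that $b^{20}h_*^\nu\le1$.

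Let $p_u(y)$ be the probability that the cluster reaches generation $u$, and put $\varphi(p)=-\log(1-p)$. For $u\ge1$ we have $p_u\le1-\nu$ and
\[
\varphi(p_{u+1}(y))=\sum_{gx=y}\varphi\big(p_u(x)/\Jac g(x)\big).
\]
Integrating and using $\Jac g\ge\lambda$, we get $\int\varphi(p_{u+1})\le\int\varphi(p_u)-\nu\int p_u^2$. Since $\varphi(p_u)\asymp p_u$, this gives $\int p_t\le C/t$, as required.

\medskip
\emph{The case $j\ge2$.} Put $t=b^4t_j=b^{j+3}$. By induction, \eqref{alive} holds for $m\le j+3$. In particular $\EE[|\cC^j_t|\mid\cF_j]\le\bar N$ for some $\bar N=n^{1+o(1)}/t\ge n/t$. We must gain a factor $b$ at time $bt$.

Let $U=U_{j-1}$, so that $|U|\le b^6n/t_j^2$. Call a colour \emph{heavy} if its bump is nonzero at more than $|U|M_j^{-1/2}$ points of $U$. There are at most $2^dM_j^{1/2}$ heavy colours. Put
\[
V'=V_{j-1}\setminus\Big(Z_j\cup\bigcup_{c\text{ heavy}}\bar A_{j,c}\Big).
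\]
Let $\cC'_u$ be the set of last points of the $F$-paths of length $u$ with distinct points, all in $V'$. Put $N(u)=\EE[|\cC'_u|\mid\cF_j]$. Then $N$ is nonincreasing and $N(t)\le\bar N$.

Let $u_*=t\lfloor b/\tau\rfloor$. A $j$-admissible path of length $bt$ lies in $V_{j-1}$ after its first $t$ steps, by \eqref{knots}. It meets the heavy sets in $O(\kappa)$ blocks, by \eqref{rates} and Lemma \ref{level}(b). So one of its first $\tau$ pieces of length $u_*$ lies in $V'$. Hence $|\cC^j_{bt}|\le\tau|\cC'_{u_*}|$ w.o.p. It suffices to prove that
\begin{equation}\label{ode}
N(m)-N(m+2t)\ge\nu N(m+2t)^2/\bar N
\end{equation}
whenever $t\le m\le u_*-2t$ and $N(m+2t)\ge\bar N/b$, since this gives $N(u_*)\le C\tau\bar N/b$.

Let $B=\{z:\PP(z\in\cC'_t\mid\cF_j)>b^{-2}\}$. Then $|B|\le b^2\bar N$, so $\sum_{z\in B}R_j(\{z\})\prec t_j/b^2$. By \eqref{trial} and Markov's inequality, a trial succeeds for $t_j/10$ of these one-point targets with probability $\prec b^{-2}$. Among any $b$ consecutive trials, w.o.p.\ this happens $O(\kappa)$ times. So an admissible path of length $t$ spends at most a fifth of its time in $B$. By $(O_j)$, it spends a fraction $o(1)$ of its time within $t_{j-1}$ steps after a point of $A_j$.

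Let $\mathcal G_u$ be the set of $z\in\cC'_u\setminus B$ reached by a path, as in the definition of $\cC'_u$, whose last $t_{j-1}$ points before $z$ avoid $A_j$. Choose one path for each point of $\cC'_{m+t}$. At any given time these paths occupy distinct points. Each is in $\mathcal G_u$ at three quarters of the times $u\in(m,m+t]$. So for some such $u$, the numbers $p_z=\PP(z\in\mathcal G_u\mid\cF_j)$ satisfy
\[
p_z\le b^{-2},\qquad\tfrac12N(m+t)\le P:=\sum_zp_z\le\bar N.
\]

Let $\mathcal L_y$ be the set of starting points of the paths defining $\cC'_t$ that end at $y$. These sets are disjoint, and $y\in\cC'_{u+t}$ implies that $\mathcal L_y$ meets $\cC'_u$. Therefore
\begin{equation}\label{loss}
N(u)-N(u+t)\ge P-\sum_y\PP(\mathcal L_y\cap\mathcal G_u\ne\emptyset\mid\cF_j).
\end{equation}

To decide the last event, search backwards from $y$ for $t$ generations. Then search backwards from each $z\in\mathcal L_y\setminus B$ in turn, for $u$ generations. Each search keeps only points of $V'$ that it has not found before. To find the preimages of $v$, it queries the colours of the points of $V'\cap A_j$ having $v$ as a possible image. The search from $z$ ignores $A_j$ during its first $t_{j-1}$ generations. Call $y$ \emph{bad} if two of these searches query the same colour.

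Until this happens, the searches can be coupled with searches that use independent copies of the bits. So the sum in \eqref{loss} is at most the expected number of bad points plus
\[
\sum_y\EE\Big[1-\prod_{z\in\mathcal L_y}(1-p_z)\Bigm|\cF_j\Big]\le\bar N\big(1-e^{-(1+b^{-2})P/\bar N}\big)\le P-\frac{P^2}{4\bar N}.
\]
The first inequality is Jensen's, since the expected number of nonempty $\mathcal L_y$ is $N(t)\le\bar N$. The second uses $1/(2b)\le P/\bar N\le1$. It remains to show that the expected number of bad points is $o(\bar N/b^2)$.

First consider the points $y$ on a cycle in $V'$ of length in $(t,bt]$. Such a cycle contains a point $w\in V'\cap A_j\subset U$. This gives a confluence for $(F,F)$ from $(Fw,w)$.

For any other $y$, the paths from the points found to $y$ have distinct points. If $y$ is bad, two points $w,w'\in U$, possibly equal, share a colour which is not heavy. One has a possible image $v$ found from some $z$ at depth at least $t_{j-1}$. The other has a possible image $v'$ found by an earlier search. The path from $v'$ to $y$ does not contain $z$. So there is a confluence from $(v,v')$ of size in $[t_{j-1},bt]$.

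In both cases the starting pair belongs to an $\cF_{j-1}$-measurable list of at most $C(|U|+|U|^2M_j^{-1/2})$ pairs. Each pair accounts for at most $bt+1$ points $y$, whatever $u$ is. By Lemma \ref{level}(d) at level $j-1$, w.h.p.\ the expected number of bad points is at most
\[
n^{o(1)}\big(|U|+|U|^2M_j^{-1/2}\big)\frac{(bt)^3}n\le n^{o(1)}b^{-9}\,\frac nt.
\]
This proves \eqref{ode}, and hence \eqref{alive}.

\step{Step 9. Conclusion.}
We first show that w.h.p.
\begin{equation}\label{Zsize}
|Z_J|\le b^8.
\end{equation}
For $j\ge2$, Lemma \ref{level}(d) at level $j-1$ and \eqref{Usize} give
\[
|Z_{j+1}\setminus Z_j|\le n^{o(1)}|U_{j-1}|\ell_j^2/n\le n^{o(1)}b^7.
\]
For $Z_2$ it suffices to show that the expected number of $1$-knots on $\Omega$ is at most $n^{o(1)}b$. Lemma \ref{level}(d) covers lengths and sizes above $t_1$. For the others we use Step 2 with the layer $\alpha_0$.

If $x$ is on a cycle of length at most $t_1$, follow its orbit for $t_1+s'$ steps. Either a fresh point is followed by $s'$ non-fresh points, or the orbit stays within $h^{2/3}$ of $W$. So Lemma \ref{short}(b) or (a) applies.

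For a confluence, we may assume that the $F$-path is the shorter one. List $x=x_0,\dots,x_u=y$ and then the $F'$-path $x=x_0',\dots,x'_{u'}=y$, with prescribed lengths $u\le u'$. If the second path has a fresh point, Lemma \ref{short}(b) applies. Otherwise it stays within $h^{2/3}$ of $W\cup\{x_0,\dots,x_u\}$, and $u'\le(\log n)^C$ by Lemma \ref{short}(d). As $x\notin X$, w.o.p.\ $x$ is not recurrent. Then \eqref{inj} gives inductively $0<|x'_i-x_i|\le h^{2/3}$ for $1\le i\le u$. So $u'>u$, and $x'_{u+1}$ is within $Ch^{2/3}$ of the isolated point $x_{u+1}$. This is impossible, and \eqref{Zsize} follows.

Next, w.o.p.
\begin{equation}\label{cycles}
\text{every cycle of $F$ of length at most $\ell_j$ meets }Z_{j+1}\qquad(j<J).
\end{equation}
Indeed, suppose a cycle avoids $Z_{j+1}$ and has length in $(\ell_{i-1},\ell_i]$, $i\le j$. It contains a point of $U_{i-1}$, by \eqref{knots} and the bound on the length of strands. This point is an $i$-knot, which contradicts \eqref{knots}.

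\medskip
\emph{Upper bounds.} Let $t\le t_{J-1}$ be a power of $b$. By \eqref{cycles}, a path of length $t$ is $J$-admissible or meets $Z_J$. So w.h.p.
\[
|F^t(V)|\le|\cC^J_t|+(t+1)|Z_J|\le n^{1+o(1)}/t.
\]
Recall that $t_{J-1}>n^{1/2}b^{-42}$. By monotonicity we obtain the upper bound in (iii). Moreover there are at most $n^{1/2}b^{43}$ periodic points, and for every $z$,
\begin{equation}\label{rho}
T_K(z)+L_K(z)\le t_{J-1}+|F^{t_{J-1}}(V)|\le n^{1/2}b^{44}.
\end{equation}
This is (i).

\medskip
\emph{Lower bounds.} For the same values of $t$, w.h.p.\ at most $b^2t^2n$ pairs $(z,z')$ start a $J$-confluence for $(F,F)$ of size at most $2t$. For sizes in $[t_i,t_{i+1}]$ this follows from Lemma \ref{level}(d) at level $i$. For sizes below $t_1$ it follows from Lemma \ref{short}(b) if the second path has a fresh point, and from Lemma \ref{short}(a) if it has none.

Let $Y$ be any set containing $Z_J$. Two orbits that first meet $Y$ at the same point form a $J$-confluence. By the Cauchy--Schwarz inequality,
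\begin{equation}\label{basin}
\#\{z:\text{the orbit of $z$ meets $Y$ within $2t$ steps}\}\le(|Y|b^2t^2n)^{1/2}.
\end{equation}

Choose a base point on each cycle, in $Z_J$ if possible. Sort the points of $F^t(V)$ by their number of steps to a base point, modulo $t$. Let $Y$ consist of the smallest class, the base points and $Z_J$. By \eqref{cycles}, $|Y|\le b^8+2|F^t(V)|/t$. Every orbit meets $Y$ within $2t$ steps, so \eqref{basin} gives
\begin{equation}\label{lowerimage}
|F^t(V)|\ge n/(3b^2t).
\end{equation}

Finally let $j=J-20$ and $t=t_j$, so that $n^{1/2}b^{-61}<t\le n^{1/2}b^{-60}$. Now let $Y$ consist of $Z_J$ and of every $t$-th point on each cycle longer than $t$. Then $|Y|\le3n^{1/2}b^{43}/t$. By \eqref{basin}, all but a proportion $b^{-7}$ of the orbits avoid $Y$ for $2t$ steps. These orbits have $T_K(z)>t$.

If such an orbit has $L_K(z)\le t_{j-1}$, then by \eqref{cycles} and \eqref{rho} it first meets $Z_j$ at a time in $[t_j,n^{1/2}b^{44}]$. Since $M_j\ge b^{120}$, this time is at most $H_j$. By $(R_j)$ and Lemma \ref{level}(b), the probability of this event given $\cF_j$ is w.h.p.\ at most
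\[
n^{o(1)}\cdot\frac{n^{1/2}b^{44}}{t_j}\cdot\frac{b^8t_j^2}n\le n^{o(1)}b^{-8}.
\]
So w.h.p.\ all but a proportion $1/b$ of the points have $T_K(z),L_K(z)\ge n^{1/2}b^{-62}$. This is (ii). It also shows that $|F^t(V)|\ge n^{1/2}b^{-62}$ for all $t$. Together with \eqref{lowerimage} and $b^{120}\le K^\varepsilon$, this gives the lower bound in (iii). The total probability of failure is $O(1/\tau)$, which is less than $(\log K)^{-2}$. \qed

\vspace{0.5cm}

\noindent
{\it Proof of Theorem \ref{prevalent}.}\
Let $K_0(m)\ge m$ be an increasing sequence of thresholds from Theorem \ref{main}, valid for $r=m$, $\varepsilon=1/m$, $\lambda\ge1+1/m$, $\Lambda\le m$ and $a\ge1/m$. Let $r_p$ be the largest $m\ge3$ with $K_0(m)\le2^p$, and let $r_p=3$ if there is none. Then $r_p$ is nondecreasing and tends to infinity. Take $a_p=2^{-pr_p}$. The perturbation in \eqref{model} then takes its values in a compact subset of $C^\infty(\mathbb T^d,\mathbb R^d)$.

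Fix $\Phi$ and $a$. For large $p$ and $2^p\le K<2^{p+1}$, Theorem \ref{main} applies with $r=r_p$ and $\varepsilon_K=1/r_p$. Call $K$ exceptional if one of (i)--(iii) fails. This has probability $O(p^{-2})$. By the Borel--Cantelli lemma, almost surely only finitely many powers of two are exceptional. Likewise, the proportions of exceptional $K$ in the intervals $[2^p,2^{p+1})$ have a finite expected sum. They therefore tend to zero almost surely, and the exceptional set has density zero.

Now consider the Borel set of $C^k$ maps which expand by at least $1+1/m$ and for which this conclusion fails. Take $a$ small in terms of $m$. If \eqref{model} can belong to this set for some $\Phi$, then $\Phi$ and $a$ satisfy our standing assumptions, so it does so with probability zero. Hence the set is shy. A countable union of shy sets is shy \cite{HSY}, and the theorem follows. \qed

\begin{remark}
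We have determined only the exponent. The random mapping picture also predicts a limit law for $K^{-d/2}L_K$, which is lost in our factors $n^{o(1)}$. Moreover, the proof relies on bump functions and on expansion. It does not cover real analytic families, a prescribed map such as the one in \cite{L}, or fractal attractors, for which \cite{GOY} predicts half the correlation dimension in place of $d/2$.
\end{remark}

\end{document}
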